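# The Price of Graceful Degradation: Redundancy of Optimally Pruned Quantizers for Finite-Alphabet Memoryless Sources

Claude

*Autonomous unpublished manuscript*

*Abstract* — A tree-structured quantizer serves a range of rates with one codebook. We determine the order of the resulting loss for memoryless sources with finite alphabets and a finite-valued distortion measure, when the tests at the nodes are unrestricted. The loss is the largest excess of block distortion over Shannon's bound on a compact interval of rates, minimized over all trees of blocklength $n$. The interval lies strictly between zero and the maximum useful rate. For optimally pruned trees the loss has order $n$ if the source is not successively refinable on the interval. If the source is successively refinable on a neighborhood of the interval, the order is $n^{1/3}$, unless the distortion-rate function is affine on the interval, in which case it is $\log n$. Fixed-depth truncation costs $n^{1/3}$ in both refinable cases. Where the source is refinable and the distortion-rate function has positive curvature, we also find the dependence on the interval's width $W\ge\sqrt{(\log n)/n}$. It is $(nW)^{1/3}$ for truncation and $(nW^2\log^2(2+1/W))^{1/3}$ for pruning. The lower bounds for pruned trees allow entropy coding and time sharing.

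## I. INTRODUCTION

A block of $n$ fair bits can be described progressively by sending the bits in order. If transmission stops halfway, the decoder guesses the rest and makes $n/4$ errors on average. Shannon's bound at that rate is about $0.11n$ errors, and a codebook designed for that rate comes within $O(\log n)$ of it. Such a codebook, however, promises nothing if its index is cut short. One would like a single code that is nearly optimal wherever it is stopped.

Chou, Lookabaugh, and Gray [1] obtained codes that degrade gracefully by pruning a tree-structured quantizer. Extending an algorithm of Breiman *et al.* [2], they showed that a nested sequence of subtrees traces the convex hull of a given tree's operational distortion-rate function. They compared this function with Shannon's, but took the initial tree as given. We ask how close the two functions can be, over a whole range of rates, for the best possible tree.

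For a single rate, the excess distortion per block has order $\log n$ under regularity conditions [3], [4]. For several rates, it is $o(n)$ exactly when the source is successively refinable, by the work of Koshelev [5], Equitz and Cover [6], Rimoldi [7], and Effros [8]. Second-order results for two-stage codes under an excess-distortion criterion appear in [9]–[11]. No and Weissman [12] construct a Gaussian code with a growing number of stages, whose guaranteed excess per block is $O(n\log\log n/\log n)$. These results do not determine whether serving every rate in an interval costs more than the logarithmic order of a single rate.

We show that it does, except on straight segments of the distortion-rate function. As the rate grows, the information density between the source and its ideal reproduction fluctuates like a random walk. A code that loses only $r$ at every rate must confine this walk to a corridor of width about $r$. The confinement itself wastes about $n/r^2$ nats, so $r$ must have order at least $n^{1/3}$. The same balance governs the consistent displacement of a branching random walk [13], [14]. Here it must be proved for arbitrary trees, whose codewords need have no independence at all.

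Section II defines the redundancies and states the two theorems. Section III introduces the slack of a subtree. Section IV proves the lower bounds, and Section V constructs trees that meet them. Section VI gives applications. Three supporting lemmas are proved in the Appendix.

## II. OPERATIONAL REDUNDANCY

Let $A$ and $B$ be finite source and reproduction alphabets. Let $X=(X_1,\dots,X_n)$ have independent letters with distribution $P$, where $P(a)>0$ for all $a$. The distortion measure $d:A\times B\to[0,\infty)$ is extended to blocks by *summation*. Logarithms are natural.

Let $D(u)$ be the per-letter distortion-rate function, and let $R_{\max}$ be the least rate at which it reaches its minimum. The source is *successively refinable* on an interval if, for all $u_0<\dots<u_m$ in the interval, there is a single-letter joint distribution with

$$I(X_1;Y_0,\dots,Y_j)\le u_j,\qquad E\,d(X_1,Y_j)\le D(u_j),\qquad 0\le j\le m. \tag{1}$$

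For rates in $(0,R_{\max})$, these inequalities force each $Y_j$ to be the output of an optimal test channel. They also force $X_1-Y_j-(Y_0,\dots,Y_{j-1})$ to be a Markov chain.

A *tree-structured quantizer* is a finite binary tree $T$ in which each node $t$ has a cell in $A^n$ and a codeword $y_t\in B^n$. The root's cell is $A^n$, and the children of a node partition its cell in any way. Empty cells are allowed. We take each codeword to be a centroid, that is, a minimizer of the conditional expected distortion. No other decoder does better on any subtree.

For a pruned subtree $S\preceq T$, let $\delta(S)$ be its expected block distortion and $l(S)$ its expected depth multiplied by $\log2$. The entropy $H(S)$ of its leaves is at most $l(S)$. As in [1], the operational distortion-rate function is

$$\hat D_T(\kappa)=\min\{\delta(S):S\preceq T,\ l(S)\le\kappa\}.$$

Let $T_m$ denote $T$ truncated at depth $m$. For a compact interval $K$ of rates, define the *pruned* and *fixed-depth redundancies*

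$$\rho_n^{\rm p}(K)=\inf_T\ \sup_{u\in K}\ \big[\hat D_T(nu)-nD(u)\big],$$

$$\rho_n^{\rm f}(K)=\inf_T\ \max_{m:\ m\log2\in nK}\ \big[\delta(T_m)-nD(m\log2/n)\big].$$

We write $f\asymp g$ if $f/g$ lies between two positive constants for all large $n$.

**Theorem 1.** *Let $K\subset(0,R_{\max})$ be a compact interval of positive length. The redundancies have the following orders.*

| Case | $\rho_n^{\rm p}(K)$ | $\rho_n^{\rm f}(K)$ |
|---|---|---|
| (a) Not refinable on $K$ | $n$ | $n$ |
| (b) Refinable on a neighborhood of $K$, and $D$ not affine on $K$ | $n^{1/3}$ | $n^{1/3}$ |
| (c) Refinable on a neighborhood of $K$, and $D$ affine on $K$ | $\log n$ | $n^{1/3}$ |

Case (a) is essentially the classical converse [6]–[8] and is included for completeness. The table omits only intervals on which refinability holds but fails on every neighborhood. Every compact interval of positive length in the interior of such an interval is covered.

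**Theorem 2.** *Let $K_0\subset(0,R_{\max})$ be a compact interval of positive length. Suppose that on a neighborhood of $K_0$ the source is refinable and $D''$ is continuous and positive. Uniformly over intervals $K\subseteq K_0$ of length $W\ge\sqrt{(\log n)/n}$,*

$$\rho_n^{\rm f}(K)\asymp(nW)^{1/3},\qquad \rho_n^{\rm p}(K)\asymp\big(nW^2\log^2(2+1/W)\big)^{1/3}. \tag{2}$$

*For shorter intervals, $\rho_n^{\rm p}(K)\asymp\log n$.*

The lower bounds on $\rho_n^{\rm p}$ will be proved with $\hat D_T$ replaced by

$$\bar D_T(\kappa)=\min\{E\,\delta(S):E\,H(S)\le\kappa\}\le \hat D_T(\kappa),$$

where $S$ is a random pruned subtree independent of $X$. They therefore hold with entropy coding and time sharing. The upper bounds use neither.

We use one result from [1, Section IV and Appendix]. Since $H$ and $\delta$ are monotonic affine tree functionals, the vertices of the lower convex hull of $\{(H(S),\delta(S)):S\preceq T\}$ are attained by a chain of nested subtrees.

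## III. INFORMATION DENSITY AND SLACK

From now on, all rates lie in a fixed compact subinterval of $(0,R_{\max})$. The positive constants $c,C$ depend only on $P$, $d$, and the fixed intervals involved. They may change from line to line. The blocklength is always sufficiently large.

For a distribution $q$ on $B$, put

$$Z_{\lambda,q}(a)=\sum_bq(b)e^{-\lambda d(a,b)},\qquad \Lambda_q(\lambda)=-E\log Z_{\lambda,q}(X_1).$$

We use the parametric representation of the distortion-rate function [15], [11, Section IV]. For $\lambda>0$, every test channel with output distribution $q$ satisfies

$$I(X_1;Y)+\lambda E\,d(X_1,Y)\ \ge\ \Lambda_q(\lambda)\ \ge\ \min_v\,[v+\lambda D(v)]. \tag{3}$$

If the channel is optimal at rate $u$ and $-1/\lambda$ is a supporting slope of $D$ there, equality holds throughout. In that case $Z_u:=Z_{\lambda,q}$ is the same for all optimal channels. Their backward channel is

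$$Q_u(a|b)=P(a)e^{-\lambda d(a,b)}/Z_u(a),$$

and $\sum_aQ_u(a|b)\le1$ for *every* $b\in B$.

Lemma 1 of the Appendix shows that $\lambda=\lambda_u$ is unique, and that $\lambda_u$ and $\log Z_u$ are Lipschitz in $u$. In particular, $D'$ is Lipschitz. Also $c\le\lambda_u\le C$ and $Q_u(a|b)\ge c$.

Extend $P$ and $Q_u$ to blocks by products. Let $N_a(x)$ count the occurrences of $a$ in $x$, and define

$$\Xi(x)=\sum_a|N_a(x)-nP(a)|,\qquad \Phi_u(x)=-\frac1{\lambda_u}\sum_a\big(N_a(x)-nP(a)\big)\log Z_u(a).$$

Then

$$E\Phi_u=0,\qquad E\,\Xi^2\le Cn,\qquad|\Phi_u-\Phi_v|\le C\,\Xi\,|u-v|. \tag{4}$$

The *information density* at rate $u$ is

$$i_u(x,y)=\log\frac{Q_u(x|y)}{P(x)}=nu-\lambda_u\theta_u(x,y), \tag{5}$$

where

$$\theta_u(x,y)=d(x,y)-nD(u)-\Phi_u(x).$$

Give the nonempty leaves of a subtree $S$ positive weights $\pi(t)$ with sum at most one. For variable-rate coding the weight will be the probability of the cell, and for $T_m$ it will be $2^{-m}$. If $t$ is the leaf containing $X$, the *slack* of $S$ at rate $u$ is

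$$\sigma_u=\log\frac1{\pi(t)}-i_u(X,y_t).$$

Its mean is the excess Lagrangian cost:

$$E\sigma_u=E\log\frac1{\pi(t)}-nu+\lambda_u\big[\delta(S)-nD(u)\big]. \tag{6}$$

The following change of measure is of the kind used in the pointwise converses of [16], [17]. Call $f(x,t)$ *admissible* if

$$\sum_{x\in A^n}Q_u(x|y_t)e^{f(x,t)}\le1\quad\text{for every leaf }t.$$

Summing over the cells gives $Ee^{f-\sigma_u}\le1$. Hence

$$Ef\le E\sigma_u,\qquad E(f-\sigma_u)_+\le1. \tag{7}$$

Taking $f=0$ gives $E(\sigma_u)_-\le1$ and $E|\sigma_u|\le E\sigma_u+2$. It suffices to check admissibility after normalizing $Q_u(\cdot|y_t)$, which yields a product probability distribution with all letter probabilities at least $c$.

We also need an anticoncentration bound. Let $V$ be a sum of independent variables, each bounded by a constant, with $\operatorname{Var}V\ge\nu$. By the Berry–Esseen theorem, every unit interval has probability at most $C/\sqrt\nu$. Summing over unit intervals gives

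$$E\,e^{-|V-v|/r}\le Cr/\sqrt\nu\qquad(v\in\mathbb R,\ r\ge1). \tag{8}$$

## IV. THE CONVERSE

If $d(\cdot,b)-d(\cdot,b')$ is a nonnegative constant for distinct letters $b,b'$, then $b$ can be replaced by $b'$ without loss. In this section we therefore assume that no two columns of $d$ differ by a constant. Refinability is not assumed.

### A. The Cost of Many Levels

**Proposition 1.** *There are constants $c,C_0>0$ with the following property. Let $u_j=u_0+j\Delta/n$, and let $S_0\preceq\dots\preceq S_L$ be weighted subtrees. Let $y_j$ be the reproduction of $X$ by $S_j$, let $\sigma_j$ be the slack of $S_j$ at $u_j$, and put $\theta_j=\theta_{u_j}(X,y_j)$. Suppose that $r\ge1$, that $C_0r^2\le\Delta\le r\sqrt n$, and that*

$$E\sigma_j\le r,\qquad E|\theta_j|\le\Delta/C_0\qquad(0\le j\le L).$$

*Then*

$$r\ge cL\log(\Delta/r^2). \tag{9}$$

*Proof:* We replace subscripts $u_j$ by $j$. The leaf $t_L$ determines all the ancestors $t_j$ and codewords $y_j$. Define the gain at step $j$ and its nominal value by

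$$g_j(x)=d(x,y_{j-1})-d(x,y_j),\qquad\tau_j=n\big[D(u_{j-1})-D(u_j)\big].$$

Then $c\Delta\le\tau_j\le C\Delta$, and

$$g_j(X)=\tau_j+\theta_{j-1}-\theta_j+\Phi_{j-1}-\Phi_j.$$

By (4), $E|\Phi_{j-1}-\Phi_j|\le C\Delta/\sqrt n\le Cr$. Consequently

$$E|g_j(X)-\tau_j|\le C\Delta/C_0. \tag{10}$$

Moreover, $\lambda_j\theta_j=nu_j+\log\pi(t_j)+\sigma_j$. There are therefore numbers $v_j$, determined by $t_L$, such that

$$E|g_j(X)-v_j|\le Cr. \tag{11}$$

Thus the last leaf predicts every gain to within about $r$. We show that many of these predictions constrain separate groups of source letters.

Let $G_j$ be the set of coordinates in which $y_j$ differs from $y_{j-1}$. Let $F_j=G_j\setminus(G_1\cup\dots\cup G_{j-1})$ contain those that change for the first time.

For $b\ne b'$, the subprobability vectors $Q_u(\cdot|b)$ and $Q_u(\cdot|b')$ are distinct. By continuity and compactness, there is $c_0>0$ with

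$$\sum_a\sqrt{Q_u(a|b)Q_u(a|b')}\le e^{-c_0}.$$

Since $Q_j(x|y_j)e^{-\lambda_jg_j(x)/2}=\sqrt{Q_j(x|y_j)Q_j(x|y_{j-1})}$, the function $c_0|G_j|-\lambda_jg_j(x)/2$ is admissible for $S_j$. The second inequality of (7), together with (10), gives

$$E\big(|G_j|-C_1\Delta\big)_+\le C\Delta/C_0 \tag{12}$$

for a constant $C_1$ independent of $C_0$.

On the other hand, a coordinate that never changes contributes nothing to the total gain. Hence

$$\sum_jg_j(X)\le(\max d)\sum_j|F_j|.$$

For large $C_0$, this inequality, (10), and (12) imply

$$E\sum_j\min(|F_j|,C_1\Delta)\ge2c_1L\Delta$$

with $c_1>0$ independent of $C_0$. Call step $j$ *fresh* if $|F_j|\ge c_1\Delta$. The number $N$ of fresh steps is determined by $t_L$ and satisfies $EN\ge(c_1/C_1)L$.

Fix $t_L$, and draw $x$ from the normalized product distribution $Q_L(\cdot|y_L)$. The gain $g_j(x)$ depends only on the coordinates in $F_1\cup\dots\cup F_j$. Each coordinate in $F_j$ contributes a summand of variance at least $c$, because no two columns of $d$ differ by a constant. Integrating over $F_L,F_{L-1},\dots,F_1$ in that order and applying (8), we obtain

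$$\sum_xQ_L(x|y_L)\prod_{j\text{ fresh}}e^{-|g_j(x)-v_j|/r}\le\big(C_2r/\sqrt\Delta\big)^N.$$

It follows that

$$f=N\log\frac{\sqrt\Delta}{C_2r}-\frac1r\sum_{j\text{ fresh}}|g_j(x)-v_j|$$

is admissible for $S_L$. For large $C_0$ the logarithm is positive, and (7) and (11) give

$$r\ge\frac{c_1}{C_1}L\log\frac{\sqrt\Delta}{C_2r}-CL.$$

Increasing $C_0$ if necessary gives (9). ∎

### B. Fixed-Depth Truncation

Let $K$ have length $W\ge\sqrt{(\log n)/n}$, and put $r=\varepsilon(nW)^{1/3}$ for a small constant $\varepsilon$. Suppose that some tree has excess distortion at most $r/\max_u\lambda_u$ at every depth in the range.

Choose a multiple $\Delta$ of $\log2$ between $C_0r^2$ and $2C_0r^2$. Take truncations spaced $\Delta$ nats apart, so that $L\ge cnW/r^2$. Their weights satisfy $\log(1/\pi)=nu_j$. Hence $E\sigma_j\le r$ and $\theta_j=\sigma_j/\lambda_j$.

Since $r\to\infty$ and $r=O(n^{1/3})$, Proposition 1 applies. It gives $r^3\ge cnW$, which is false for small $\varepsilon$. Therefore

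$$\rho_n^{\rm f}(K)\ge c(nW)^{1/3}. \tag{13}$$

### C. Optimal Pruning

Suppose now that $D''$ is continuous and positive on a neighborhood of a fixed compact interval containing $K$. There $|\lambda_u-\lambda_v|\ge c|u-v|$. For $W\ge\sqrt{(\log n)/n}$, put

$$\omega=\log(2+1/W),\qquad r_0=(nW^2\omega^2)^{1/3}. \tag{14}$$

Since $W\omega$ increases with $W$, we have $c\log n\le r_0\le Cn^{1/3}$. Also $\omega\le C\log n$.

Let $r=\varepsilon r_0$, and suppose that $\lambda_u[\bar D_T(nu)-nD(u)]\le r$ throughout $K$. For each $u\in K$, choose a minimizer $S(u)$ of $H+\lambda_u\delta$ from the nested chain of [1]. These subtrees increase with $u$. By (6), the slack of $S(u)$ at $u$ has mean at most $r$.

To control $\theta_u$, evaluate the slack of the *same* subtree at $v=u\pm\sqrt{r/n}$. Equation (5) gives

$$\sigma_v-\sigma_u=(\lambda_v-\lambda_u)\theta_u+n\big[u-v+\lambda_v(D(u)-D(v))\big]+\lambda_v(\Phi_u-\Phi_v).$$

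The middle term is $O(r)$ because $D'$ is Lipschitz. The last has mean absolute value $O(\sqrt r)$ by (4). Since $E(\sigma_v)_-\le1$ and $E|\sigma_u|\le r+2$,

$$E\big((\lambda_v-\lambda_u)\theta_u\big)_-\le Cr.$$

Using both choices of $v$ yields $E|\theta_u|\le C\sqrt{nr}$.

Take $\Delta=C_3\sqrt{nr}$, with $C_3$ so large that $E|\theta_u|\le\Delta/C_0$. Then $\Delta\le r\sqrt n$ for large $n$, and

$$\frac\Delta{r^2}=\frac{C_3}{\varepsilon^{3/2}W\omega},\qquad\frac{nW}\Delta=\frac r{C_3\varepsilon^{3/2}\omega}\ge c\,\varepsilon^{-1/2}.$$

For small $\varepsilon$, the first ratio exceeds $C_0$ and its logarithm is at least $c\omega$. The second ratio exceeds two. Proposition 1 with $L=\lfloor nW/\Delta\rfloor$ now gives $r\ge c\varepsilon^{-3/2}r$, a contradiction. Therefore

$$\rho_n^{\rm p}(K)\ge c\,r_0. \tag{15}$$

To apply this in Theorem 1(b), we need a subinterval of positive curvature. Every function of one real variable that is first-order definable from addition, multiplication, order, and the exponential function is twice continuously differentiable off a finite set [18], [19, Ch. 7]. The function $D$ is so definable, being a finite-dimensional minimum under a mutual-information constraint. Since $D'$ is continuous, $D$ is either affine on $K$ or has continuous positive second derivative on a subinterval. In the latter case, (15) on a fixed smaller interval gives $\rho_n^{\rm p}(K)\ge cn^{1/3}$.

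### D. The Logarithmic and Linear Bounds

We prove the single-rate logarithmic bound directly, so that no regularity conditions are needed. Take a random subtree attaining $\bar D_T(nu)$, and suppose that $\lambda_u[\bar D_T(nu)-nD(u)]\le r$ with $1\le r\le\log n$. Then $E\sigma_u\le r$ and $Ei_u\ge nu-r$.

Let $\beta(b)$ be the difference between the largest and smallest values of $\log(Q_u(a|b)/P(a))$ over $a$. The smallest value is nonpositive, so $i_u(x,y)$ is at most the sum of $\beta$ over the letters of $y$. Since $\beta$ is bounded, this sum is at least $cn$ on leaves of total probability at least $c$.

On those leaves, $i_u(\cdot,y_t)$ has variance at least $cn$ under the normalized $Q_u(\cdot|y_t)$. By (8), the function equal to

$$\log\frac{\sqrt n}{Cr}-\frac{|i_u(x,y_t)+\log\pi(t)|}r$$

on those leaves, and zero elsewhere, is admissible. Averaging (7) over the subtree gives $r+3\ge c\log(\sqrt n/(Cr))$. Thus for every nonempty $K$,

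$$\rho_n^{\rm p}(K)\ge c\log n. \tag{16}$$

Finally, suppose that the excess of $\bar D_T$ on $K$ is $o(n)$ along a sequence of trees. Fix $u_0<\dots<u_m$ in $K$. Use one common uniform random variable to time share along the nested chain of [1]. This gives nested random subtrees with

$$EH(S_j)\le nu_j,\qquad E\delta(S_j)\le nD(u_j)+o(n).$$

Their reproductions satisfy $I(X;y_0,\dots,y_j)\le nu_j$. Because the source letters are independent, a uniformly chosen coordinate satisfies (1) up to $o(1)$. By compactness, (1) holds exactly, so the source is refinable on $K$.

The same argument applies to truncations at the depths in the range nearest to $nu_j/\log2$. Since block distortion is always $O(n)$, Theorem 1(a) follows.

## V. THE CONSTRUCTION

Assume that the source is refinable on a fixed compact interval containing a neighborhood of the rates of interest. Call an integer $j$ a *level* if $j/n$ lies in this interval. In this section, a subscript $j$ refers to the rate $j/n$.

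Choose a joint distribution satisfying (1) for all levels, and take $n$ independent copies. Write $Y_j\in B^n$ for the resulting reproduction and $i_j=i_j(X,Y_j)$ for its information density.

### A. A Tree Matched to the Information Density

We use two kinds of level sets $\mathcal J$, each with an associated cost $s$.

- A *sparse* set has $L+1$ levels at integer spacing $\Delta$. For any chosen $w\ge1$, its cost is $s=w+\log n+L\log(2+\sqrt\Delta/w)$.
- A *dense* set has $k+1$ consecutive levels. Here $w=k^{1/3}$, and the cost is $s=w+\log n$.

**Proposition 2.** *For either kind of set there is a tree with nested pruned subtrees $S_j$, $j\in\mathcal J$, and a decoder $y_j$ for each, with the following property. If $\ell_j(x)$ is the depth in nats of the leaf of $S_j$ containing $x$, then for every $x\in A^n$,*

$$|\ell_j(x)-i_j(x,y_j(x))|\le Cs,\qquad|\ell_j(x)-j|\le C\big(\sqrt n+\Xi(x)+s\big). \tag{17}$$

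*For a dense set, also $\ell_{j+1}(x)-\ell_j(x)\le Cs$. Each leaf of $S_j$ lies within one type class.*

*Proof:* Lemma 2 of the Appendix assigns to each type a nondecreasing profile $(b_j)$. Lemma 3 supplies at most $e^{Cs}$ labeled trees for that type, each with $2^{\lceil b_j/\log2\rceil}$ nodes at level $j$. Every $x$ of the type has a path in one of them along which

$$b_j-Cs\le i_j(x,y_j)\le b_j\qquad(j\in\mathcal J). \tag{18}$$

Encode $x$ by a fixed-length header giving its type and tree, followed by the binary description of its path. The header takes at most $Cs$ nats. The header and the next $\lceil b_j/\log2\rceil$ bits determine $y_j$.

Let a cell consist of all words with a given code prefix. The level-$j$ prefixes are prefix-free, since the header determines their length. They therefore define a pruned subtree $S_j$. The stated bounds follow from (18) and Lemma 2. ∎

Replacing these decoders by centroids only lowers the distortions. Call $x$ *typical* if $\Xi(x)\le M_0\sqrt{n\log n}$. By Hoeffding's inequality, we may fix $M_0$ so that atypical words have total probability at most $1/n$.

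### B. Pruned Subtrees

Use a sparse set with $s=O(n^{1/3})$. By (17), $l(S_j)=j+O(\sqrt n)$. Taking expectations in (5) and using convexity of $D$,

$$\delta(S_j)\le nD(j/n)-\frac{l(S_j)-j}{\lambda_j}+Cs\le nD\big(l(S_j)/n\big)+Cs. \tag{19}$$

Let $j<j'$ be adjacent in $\mathcal J$. We claim that between their rates, $\hat D_T$ lies at most $O(1)$ above the chord joining $S_j$ and $S_{j'}$.

At each leaf of $S_j$, we may attach or omit the corresponding branch of $S_{j'}$. If fractional attachments are allowed, the chord is feasible. This linear program has one constraint besides the bounds on its variables, so it has an optimum with at most one fractional attachment. Omitting that branch preserves the rate constraint and adds at most $CnP(t)$ distortion, where $t$ is its root.

If $t$ has atypical type, then $P(t)\le1/n$. Otherwise (17) gives $i_j(x,y_j)\ge cn$ throughout $t$. Since $\sum_xP(x)e^{i_j(x,y)}\le1$ for every $y$, it follows that $P(t)\le e^{-cn}$. This proves the claim.

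Now let $W\ge\sqrt{(\log n)/n}$, with $\omega$ and $r_0$ as in (14). Take $w=r_0$ and $\Delta=\lceil\sqrt{nr_0}\rceil$. Let the levels extend at least $\Delta$ beyond both ends of $nK$, with $L\le nW/\Delta+4$. Then

$$\log(2+\sqrt\Delta/w)\le C\omega,\qquad L\omega\le r_0+4\omega\le Cr_0,$$

so $s\le Cr_0$.

Since $\Delta/\sqrt n\to\infty$, the rates $l(S_j)$ span $nK$ with gaps at most $2\Delta$. Over such a gap, a chord of $nD(\cdot/n)$ exceeds the curve by at most $C\Delta^2/n\le Cr_0$. With (19), this gives

$$\rho_n^{\rm p}(K)\le Cr_0. \tag{20}$$

If $D$ is affine on $K$, take $w=1$ and just two levels, placed a sufficiently large constant multiple of $\sqrt n$ beyond the ends of $nK$. Then $s=O(\log n)$. Since $D'$ is Lipschitz, $nD(\cdot/n)$ is within $O(1)$ of one straight line over the whole enlarged interval. Hence

$$\rho_n^{\rm p}(K)\le C\log n. \tag{21}$$

### C. Fixed-Depth Subtrees

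For $W\ge\sqrt{(\log n)/n}$, use a dense set extending a sufficiently large constant multiple of $\sqrt{n\log n}$ beyond both ends of $nK$. Then $k\le CnW$ and $s\le C(nW)^{1/3}$.

Fix a depth corresponding to $nu$ nats, with $u\in K$. Decode at the last level $j=j(x)$ that has been completed. For typical $x$, (17) shows that this level exists and is not the last level of $\mathcal J$. Proposition 2 therefore gives

$$i_j(x,y_j)\ge nu-Cs,\qquad|j-nu|\le C\big(\sqrt n+\Xi(x)\big).$$

By (5), convexity, and (4),

$$\begin{aligned}d(x,y_j)&\le nD(j/n)-\frac{nu-j}{\lambda_j}+\Phi_j(x)+Cs\\&\le nD(u)+\Phi_u(x)+Cs+\frac Cn\,\Xi(x)\big(\sqrt n+\Xi(x)\big).\end{aligned}$$

The last term has mean $O(1)$, and $E\Phi_u=0$. Every term is $O(n)$, so the atypical words change the expectation by $O(1)$. Thus

$$\rho_n^{\rm f}(K)\le C(nW)^{1/3}. \tag{22}$$

Equations (13), (15), (20), and (22) prove (2) and Theorem 1(b). Equations (13), (16), (21), and (22) prove Theorem 1(c). The last assertion of Theorem 2 follows from (16) and from (20) applied to an enclosing interval of length $\sqrt{(\log n)/n}$.

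## VI. APPLICATIONS

### A. Binary Sources with Hamming Distortion

A Bernoulli source with parameter $0<p\le1/2$ has rate-distortion function $h(p)-h(D)$, where $h$ is binary entropy. Cascading binary symmetric backward channels makes it successively refinable [6]. Theorem 2 therefore applies on every compact interval in $(0,h(p))$.

For the fair bits of Section I, the best tree serving a fixed range of rates makes order $n^{1/3}$ errors beyond Shannon's bound at its worst rate. Neither optimal pruning nor entropy coding changes this order.

### B. An Erasure Symbol

For fair bits, add a reproduction symbol that costs $\alpha\in(0,1/2)$ whatever the source letter. If it is used with probability $\epsilon$, and the remaining outputs have error probability $\eta$, Fano's inequality gives rate at least $(1-\epsilon)(\log2-h(\eta))$. Independent erasures of a binary symmetric test channel attain this bound.

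The distortion-rate function therefore begins with a straight segment. Nested erasure patterns make the source refinable along it. On compact intervals inside this segment, pruning loses order $\log n$, whereas fixed-depth truncation loses order $n^{1/3}$.

### C. Buffer Overflow

The buffer problem of [1] suggests two responses to a reduced bit budget. The encoder can cut the word at a hard limit, or it can move to a subtree of smaller average length. Theorem 2 quantifies the difference between them.

Under its hypotheses, if the budget varies over $\sqrt{n\log n}$ nats, pruning costs order $\log n$, the same order as designing for one rate. Hard truncation costs order $(n\log n)^{1/6}$. For $W=n^{-\gamma}$ with $0<\gamma<1/2$, the two costs have orders $n^{(1-2\gamma)/3}(\log n)^{2/3}$ and $n^{(1-\gamma)/3}$, respectively.

## VII. CONCLUSIONS

For finite-alphabet memoryless sources with finite distortion, and apart from the boundary case noted after Theorem 1, two single-letter properties determine the order of the price of graceful degradation. Successive refinability decides whether the price is sublinear. Curvature then decides whether optimal pruning pays $n^{1/3}$ or $\log n$. Variable length improves the order over fixed depth on straight segments and on shrinking intervals of positive curvature.

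The lower bounds apply to all node tests, including nearest-neighbor tests. The upper bounds are existence results and do not provide an efficient encoder. We have not determined the leading constants or treated sources with memory.

## APPENDIX

Lemma 1 is used in Section III. Lemmas 2 and 3 use the notation and assumptions of Section V.

**Lemma 1.** *On a compact subinterval of $(0,R_{\max})$, the supporting slope $-1/\lambda_u$ is unique, and $\lambda_u$ and $\log Z_u(a)$ are Lipschitz in $u$.*

*Proof:* The function $D$ is convex and strictly decreasing on $[0,R_{\max}]$. Hence the relevant $\lambda$ lie in a compact subset of $(0,\infty)$. Let $(\lambda,q)$ and $(\lambda',q')$ correspond to optimal channels at $u$ and $u'$.

The quantity $-\Lambda_q''(z)$ is the mean over $a$ of the variance of $d(a,\cdot)$ under the distribution proportional to $q(b)e^{-zd(a,b)}$. For bounded $z\ge0$, these distributions are within constant factors of one another, and so are the variances. Since $\Lambda_q'(\lambda)=D(u)$ and

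$$u=\Lambda_q(\lambda)-\lambda\Lambda_q'(\lambda)=-\int_0^\lambda z\Lambda_q''(z)\,dz,$$

we have $\Lambda_q''\le-c$ throughout the relevant range. By (3),

$$u'+\lambda'D(u')\le\Lambda_q(\lambda')\le u+\lambda'D(u)-c(\lambda'-\lambda)^2.$$

Adding the same inequality with the two rates exchanged gives

$$2c(\lambda'-\lambda)^2\le(\lambda'-\lambda)\big(D(u)-D(u')\big).$$

Thus $|\lambda'-\lambda|\le C|u'-u|$, which also proves uniqueness.

Next put $U=\log(Z_{\lambda,q'}(X_1)/Z_{\lambda,q}(X_1))$. This variable is bounded, and

$$Ee^U=\sum_bq'(b)\sum_aQ_u(a|b)\le1.$$

Using (3) and the Lipschitz continuity of $D'$ just proved,

$$c\,EU^2\le E(e^U-1-U)\le-EU\le u'-u+\lambda\big(D(u')-D(u)\big)\le C(u'-u)^2.$$

Every source letter has positive probability, so $|U|\le C|u'-u|$ at every letter. Finally, $|\log Z_{\lambda,q'}-\log Z_{\lambda',q'}|\le(\max d)|\lambda-\lambda'|$. ∎

**Lemma 2.** *For a sparse or dense set $\mathcal J$ and each type, there is a nonnegative nondecreasing profile $(b_j)_{j\in\mathcal J}$ such that, for every $x$ of that type,*

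$$\Pr\{b_j-Cs\le i_j\le b_j\text{ for all }j\in\mathcal J\mid X=x\}\ge e^{-Cs}$$

*and $|b_j-j|\le C(\sqrt n+\Xi(x)+s)$. For a dense set, also $b_{j+1}-b_j\le Cs$.*

*Proof:* The conditional distribution of $(i_j)$ depends only on the type, so fix $x$. For $j<j'$, let $\xi$ be one coordinate's contribution to $i_{j'}-i_j$. By the Markov property following (1), in single-letter notation,

$$\xi=\log\frac{\Pr(Y_{j'}\mid Y_j,X_1)}{\Pr(Y_{j'}\mid Y_j)}.$$

Thus $E[e^{-\xi}|X_1=a]\le1$ and $E[\xi|X_1=a]\ge0$. The variable $\xi$ is bounded, so $\xi^2\le C(\xi+e^{-\xi}-1)$. Its unconditional mean is $(j'-j)/n$. Therefore

$$E[\xi^2|X_1=a]\le C\,E[\xi|X_1=a]\le C(j'-j)/n. \tag{23}$$

Condition on $X=x$ for the rest of the proof, and put $V_j=i_j-Ei_j$. We have $|Ei_j-j|\le C\Xi(x)$. Independence of the coordinates and (23) give

$$EV_j^4\le Cn^2,\qquad E(V_{j'}-V_j)^4\le C(j'-j)^2. \tag{24}$$

When a dyadic interval runs past the last level, extend $V$ as a constant. We now impose at most five conditions, each holding with probability at least $0.9$.

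1. *The trajectory has no large drops.* We have $Ee^{-i_j}\le1$, and $Ee^{i_j-i_{j'}}\le1$ for $j<j'$. By a union bound, we may require all $-i_j$ and $i_j-i_{j'}$ to be at most $C\log n$.

2. *The centered trajectory is bounded.* Dyadic decomposition and (24) give
$$\Big\|\max_j|V_j|\Big\|_4\le C\sqrt n+C\sum_{m\ge0}\big(2^m(n2^{-m})^2\big)^{1/4}\le C\sqrt n.$$
We may therefore require $\max_j|V_j|\le C\sqrt n$.

3. *The coarse trajectory has few possible values.* For a sparse set, record $\lfloor V_j/w\rfloor$ at its $L+1$ levels. For a dense set, choose a power of two $\Delta\in[w^2,2w^2)$, form $L=\lceil k/\Delta\rceil\le w+1$ blocks, and record these integers at the block endpoints. Put $\mu=1+\sqrt\Delta/w$. By (24), we may require the absolute successive differences to sum to at most $CL\mu$. The first integer has at most $Cn$ values. The number of records is thus at most
$$Cn\,e^{CL}\Big(\sum_{z\in\mathbb Z}e^{-|z|/\mu}\Big)^L\le Cn(C\mu)^L\le e^{Cs}.$$

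4. *For a dense set, the fine trajectory has few possible values.* At each scale $1\le m\le\log_2\Delta$, divide every block into $2^m$ equal intervals. For each interval, divide the increment of $V$ by $w2^{-m/8}$, round toward zero, and record the resulting integer $z$. By (24), $E|z|\le Ez^4\le C2^{-3m/2}$. We may therefore require $\sum m|z|\le CL$, where the sum is over all scales and intervals. The number of such arrays is at most
$$e^{CL}\prod_{m\ge1}\Big(\sum_{z\in\mathbb Z}e^{-m|z|}\Big)^{L2^m}\le e^{CL}\prod_{m\ge1}(1+4e^{-m})^{L2^m}\le e^{Cs}.$$

5. *For a dense set, single steps are small.* By (23) and (24), each $i_{j+1}-i_j$ has bounded fourth moment. Since $k\le w^4$, we may require all these steps to have magnitude at most $Cw$.

The conditions hold together with probability at least $1/2$, and they permit at most $e^{Cs}$ complete records. Some record therefore occurs, together with all the conditions, with probability at least $e^{-Cs}$.

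Two trajectories with the same record differ by at most $C_4w$ at every level of $\mathcal J$. For a sparse set this is immediate. For a dense set, each level is reached from a block endpoint using at most one interval at each scale, and $\sum_m2^{-m/8}<\infty$.

Choose one trajectory $i^*$ that has the selected record and satisfies the conditions. Put

$$b_j=C_4w+\max\Big(0,\ \max_{j'\in\mathcal J,\ j'\le j}i^*_{j'}\Big).$$

By condition 1, every trajectory with this record lies in the required corridor. Condition 2 bounds $|b_j-j|$, and condition 5 bounds the steps of $b$. ∎

The last lemma uses the standard weighted second-moment method for trees, as in [20].

**Lemma 3.** *For each type there are at most $e^{Cs}$ labeled trees, each with $M_j=2^{\lceil b_j/\log2\rceil}$ nodes at level $j\in\mathcal J$, such that every $x$ of that type has a path satisfying (18) in one of them.*

*Proof:* Each $M_j$ divides the next, so all nodes at a given level can have the same number of children. Label the children of each node independently, using the distribution of the next $Y_j$ given the labels of its ancestors. These distributions are not conditioned on $X$.

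Fix $x$. Let $\Gamma$ be the set of label sequences satisfying (18), and let $p=\Pr(\Gamma\mid x)\ge e^{-Cs}$. Write $y^j$ for the labels through level $j$. By the Markov property,

$$e^{i_j(x,y_j)}=\Pr(y^j\mid x)/\Pr(y^j).$$

Let $J$ be the last level, and let $U$ be the average of $e^{i_J(x,y_J)}1_\Gamma$ over all paths. Then $EU=p$.

Two independent uniformly chosen paths have their last common node at level $j$ with probability at most $1/M_j$. Their later labels are conditionally independent. The contribution of such pairs to $EU^2$ is therefore at most

$$\frac1{M_j}E\Big[e^{2i_j(x,y_j)}\Pr(\Gamma\mid x,y^j)^2\Big]\le E\Big[e^{i_j(x,y_j)}\Pr(\Gamma\mid x,y^j)\Big]=p.$$

Here we used $e^{i_j}\le M_j$ whenever $\Pr(\Gamma\mid x,y^j)>0$. Pairs that separate at the root contribute at most $p^2\le p$. Hence

$$\Pr\{U>0\}\ge\frac{(EU)^2}{EU^2}\ge\frac p{|\mathcal J|+1}.$$

Take $\lceil(n\log|A|+1)(|\mathcal J|+1)/p\rceil\le e^{Cs}$ independent trees. The probability that a given $x$ has no suitable path is less than $|A|^{-n}$. Some choice of the trees therefore serves every $x$ of the type. ∎
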